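# Near-Optimality of Interval Tests for Bottleneck Assignment Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity analysis for the bottleneck assignment problem attaches an interval to every weight, and certifies an assignment when all weights lie in their intervals. This condition is sufficient but not necessary for optimality, and we quantify how much it gives away. Suppose that individual weights can be measured with independent Gaussian noise, at a cost proportional to the precision, and that a given assignment is to be certified around given nominal weights. On every instance with $m$ tasks, and for every error probability at most $1/10$, the cheapest interval test costs at most $O(\log m\log\log m)$ times as much as the cheapest adaptive test of any kind. With non-uniform measurement costs and a small error probability, a factor $\Omega(\log m\log\log m/\log\log\log m)$ can be necessary. We also choose intervals under any non-negative additive cost, given finite lists of candidates with the nominal weights in their interiors. In polynomial time, the minimum cost can be approximated within $O(\log m\log\log m)$ for the assignment, and attained exactly for the bottleneck edge.

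## 1. Introduction

A bottleneck assignment gives every task to a different agent so that the largest assigned weight is as small as possible. In practice the weights are estimates, and one wants to know whether an assignment computed from them is optimal for the true weights. Michael et al. (2022) construct one interval per weight, such that the assignment stays optimal when all weights vary simultaneously within their intervals. The resulting test is convenient because each weight can be checked on its own.

An array of intervals covers only part of the non-convex set of weights for which the assignment is optimal. This raises two questions. The first is how much is lost by checking the weights separately. The second, posed by Michael et al., is how to find the best array when its size is not measured lexicographically.

We answer the first question in terms of measurement effort. Given nominal weights and an assignment, we compare the cheapest interval test with the cheapest procedure that may choose its measurements adaptively and combine them in any way. For independent Gaussian measurements of individual weights, and error probability at most $1/10$, the ratio is always $O(\log m\log\log m)$, where $m$ is the number of tasks (Theorem 1). In the worst case over measurement costs and error probabilities, this is sharp up to a factor $\log\log\log m$ (Theorem 2). The phenomenon is special to bottleneck assignments. The ratio can be linear in $m$ both for the linear assignment problem and for certifying the bottleneck edge (Proposition 1).

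For the second question we allow any non-negative additive cost on finite lists of candidate intervals, each with the nominal weight in its interior. We give an $O(\log m\log\log m)$-approximation for assignment sensitivity (Theorem 3) and an exact algorithm for edge sensitivity (Proposition 2). None of our results requires distinct weights or a unique optimal assignment.

### 1.1. Literature Review

Wendell (1985) introduced simultaneous tolerances for linear programs. For bottleneck problems, Sotskov et al. (1995) study a uniform stability radius, and Turkensteen and Jäger (2022) compute single-weight tolerances. Michael et al. (2022) compute lexicographically largest arrays under tie-breaking assumptions. Wood and Kamgarpour (2023) use these arrays to decide when path-length estimates need no further refinement. Example 1 shows that the lexicographic array can cost $\Omega(m^2)$ times more to verify than the best array.

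Noisy measurements are studied in combinatorial pure exploration, where the weights are unknown and an optimal solution must be found. Chen et al. (2017) bound the cost of this task by a convex program, building on Garivier and Kaufmann (2016). They observe that confidence intervals for individual weights lose a linear factor for sum objectives. Du et al. (2021) treat bottleneck objectives with a unique optimum, and give gap-dependent bounds that are optimal on a family of instances. We treat certification rather than search, and compare with the optimal test on every instance.

Our upper bounds use the region-growing argument of Seymour (1995) for directed feedback sets, in the subset form of Even et al. (1998). We need the observation that it still works when each terminal has its own arc lengths. For the lower bound, digraphs of large girth give the familiar logarithmic gap for feedback sets. We obtain a larger factor from a nested sequence of digraphs, which arises because different assigned edges can become the bottleneck at different levels.

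### 1.2. Organisation of Paper

Section 2 states the two problems and develops the main tool. Sections 3 and 4 bound the loss of interval tests from above and below. Section 5 treats additive costs, Section 6 discusses complexity, and Section 7 concludes. The combinatorial construction behind the lower bound is in Appendix A.

## 2. Preliminaries and Problem Formulation

Let $\mathcal G$ be a bipartite graph with $n$ agents, $m\le n$ tasks, edge set $\mathcal E$ and real weights $W=(w_e)$. An *assignment* is a matching that covers all tasks. Let $\mathbf{BAP}(W)$ be the set of assignments whose largest weight is minimal, and fix $\Pi\in\mathbf{BAP}(W)$.

**Definition 1 (Allowable Arrays).** A perturbation $P\in\mathbb R^{\mathcal E}$ is *allowable* if $\Pi\in\mathbf{BAP}(W+P)$. An array $\Lambda=([-\underline\lambda_e,\overline\lambda_e])_{e\in\mathcal E}$, with bounds in $[0,\infty]$, is *allowable* if every real $P\in\Lambda$ is allowable. It is *proper* if all its bounds are positive.

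We write $l_e=w_e-\underline\lambda_e$ and $u_e=w_e+\overline\lambda_e$ for the ends of the interval of weights. A *bottleneck edge* is a largest edge of some bottleneck assignment. An array is *edge allowable* for a bottleneck edge $e^*$ if $e^*$ remains a bottleneck edge throughout it.

Let $W'$ be the unknown true weights. Measuring edge $e$ with precision $t>0$ returns $w'_e$ plus independent centred Gaussian noise of variance $1/t$. It costs $\kappa_et$, where $\kappa_e>0$ is given.

**Definition 2 (Tests).** Let $0<\delta\le1/10$. A *$\delta$-test* makes finitely many measurements, chosen adaptively and possibly at random, and then accepts or rejects. It must accept with probability at least $1-\delta$ if $W'=W$, and with probability at most $\delta$ whenever $\Pi\notin\mathbf{BAP}(W')$. It is an *interval test* if, for some allowable $\Lambda$, it accepts with probability at most $\delta$ whenever $W'-W\notin\Lambda$.

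Let $\mathrm{OPT}(\delta)$ and $\mathrm{INT}(\delta)$ be the infima of the expected cost, under $W'=W$, over all $\delta$-tests and over all interval tests respectively.

**Problem 1.** Determine how large $\mathrm{INT}(\delta)/\mathrm{OPT}(\delta)$ can be.

**Problem 2.** For each edge $e$, we are given a finite list of intervals $I=[l,u]$ with $l<w_e<u$, and costs $c_e(I)\ge0$. Choose one interval per edge so that the array is allowable and its total cost is minimal.

For instance, $c_e(I)$ may be the logarithm of the factor by which $I$ is shorter than the longest candidate. Problem 2 then maximises volume. For independent random weights, $c_e(I)=-\log\Pr(w'_e\in I)$ maximises the probability that all weights lie in their intervals.

### 2.1. Exchange Cycles

The *exchange digraph* has as vertices the edges of $\Pi$ and one further vertex $o$. An edge $(i,j)\notin\Pi$ is an arc from the assigned edge at task $j$ to the assigned edge at agent $i$, or to $o$ if $i$ is unassigned. There is also an *auxiliary* arc from $o$ to every other vertex. For a simple directed cycle $C$, let $C^+$ be its non-auxiliary arcs and $C^-$ its vertices other than $o$. We use two facts.

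- The set $(\Pi\setminus C^-)\cup C^+$ is an assignment.
- If an assignment $\Pi'$ omits $e\in\Pi$, then some cycle $C$ through $e$ has $C^+\subseteq\Pi'$. To find it, follow the arcs of $\Pi'$ from $e$ until they reach $e$ or $o$.

Every simple loopless digraph is the exchange digraph of an instance with $n=m$, apart from the vertex $o$, which then lies on no cycle.

**Lemma 1.** *Let $\Lambda$ be proper and $\theta=\max_{e\in\Pi}l_e$. Then $\Lambda$ is allowable if and only if, for every $e\in\Pi$ with $u_e>\theta$, every cycle $C$ through $e$ has an arc $f\in C^+$ with $l_f\ge u_e$.*

*Proof.* Suppose the condition fails for $e$ and $C$. Choose a real $\tau\le u_e$ that exceeds $\theta$ and all $l_f$ with $f\in C^+$. Give $e$ the weight $\tau$, and give all other edges of $\Pi\cup C^+$ smaller weights from their intervals. Exchanging along $C$ then improves $\Pi$.

Conversely, suppose $\Pi'$ improves $\Pi$ for some weights in the array. Let $\tau\ge\theta$ be the largest weight in $\Pi$. Some $e\in\Pi$ of weight $\tau$ has $u_e>\theta$. This is clear if $\tau>\theta$, and if $\tau=\theta$ we take $e$ with $l_e=\theta$. Since $e\notin\Pi'$, some cycle through $e$ has $C^+\subseteq\Pi'$. All $f\in C^+$ then satisfy $l_f<\tau\le u_e$. ∎

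Lemma 1 asks for cycles to be cut, at a different level for each assigned edge. The next lemma constructs the cuts. Put
$$\alpha(k)=6\ln(4k)\,\ln\log_2(4k).$$

**Lemma 2.** *Consider a loopless digraph with arc volumes $v_f\ge0$ of sum $V$, and distinct terminal vertices $e_1,\dots,e_k$. For each $j$, let $x_j\ge0$ be arc lengths under which every cycle through $e_j$ has length at least $1$. Then there are disjoint arc sets $S_1,\dots,S_k$ such that $x_j>0$ on $S_j$, every cycle through $e_j$ meets $S_1\cup\dots\cup S_j$, and*
$$\sum_j\sum_{f\in S_j}\frac{v_f}{x_j(f)}\le\alpha(k)V.$$

*Proof.* The case $V=0$ is trivial, so let $y_0=V/(2k)>0$. We process the terminals in order. Throughout, we keep a partition of the vertices such that every remaining cycle lies in one part. The volume of a part is the volume of its remaining arcs, plus $2y_0$ for each unprocessed terminal in it. Initially there is one part, of volume $2V$.

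Let $e=e_j$ lie in a part $U$ of volume $y$. Let $d^+$ and $d^-$ be the $x_j$-distances from and to $e$ inside $U$. Define $\nu^+(r)$ as the sum of:

- $y_0$;
- $2y_0$ for each other unprocessed terminal of $U$ with $d^+\le r$;
- for each remaining arc $f=(a,b)$ of $U$, the volume $v_f$ times the fraction of $[d^+(a),d^+(a)+x_j(f)]$ that lies in $[0,r]$.

An arc of length zero counts fully once $d^+(a)\le r$. Define $\nu^-$ in the same way in the reversed digraph.

We have $d^+(a)+x_j(f)+d^-(b)\ge1$ for every arc, and $d^++d^-\ge1$ at every vertex other than $e$. Hence $\nu^+(1/3)+\nu^-(1/3)\le y$. By symmetry, assume that $\nu=\nu^+$ satisfies $\nu(1/3)\le y/2$.

The function $-\ln\ln(y/\nu(r))$ is non-decreasing on $[0,1/3]$. It increases there by at most $\ln\log_2(4k)$, because $2\le y/\nu\le4k$. So at some point of differentiability $r\in(0,1/3)$,
$$\nu'(r)\le3\ln\log_2(4k)\cdot\nu(r)\ln\frac{y}{\nu(r)}.\tag{1}$$
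Delete the set $S_j$ of remaining arcs $f=(a,b)$ of $U$ with $d^+(a)\le r<d^+(a)+x_j(f)$. Its cost $\sum_{f\in S_j}v_f/x_j(f)$ equals $\nu'(r)$.

Let $U'=\{a\in U\setminus\{e\}:d^+(a)\le r\}$. Every remaining arc of $U$ with tail in $U'\cup\{e\}$ has its head in $U'$ and is fully counted in $\nu(r)$. We may therefore split $U$ into $\{e\}$, $U'$ and the rest. These parts have volumes $0$, at most $\nu(r)$, and at most $y-\nu(r)$. No cycle through $e$ remains.

Give a part of volume $y$ the potential $\max\{0,y\ln(y/y_0)\}$. The split lowers the total potential by at least $\nu(r)\ln(y/\nu(r))$. The initial potential is $2V\ln(4k)$, so summing (1) proves the lemma. ∎

## 3. Optimality of Interval Tests

We now give the upper bound for Problem 1.

**Theorem 1.** *For every instance, all measurement costs $\kappa_e>0$ and every $0<\delta\le1/10$,*
$$\mathrm{INT}(\delta)\le26\,\bigl(8+2\alpha(m)\bigr)\,\mathrm{OPT}(\delta).$$

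We first show that every test yields an ellipsoid of allowable perturbations. We then convert this ellipsoid into an array.

### 3.1. Measurement Costs of Arrays and Ellipsoids

Call $q\in[0,\infty)^{\mathcal E}$ *safe* if every $P$ with $\sum_eq_eP_e^2<1$ is allowable. Define
$$c(q)=\sum_e\kappa_eq_e,\qquad c(\Lambda)=\sum_e\kappa_e\bigl(\underline\lambda_e^{-2}+\overline\lambda_e^{-2}\bigr).$$
Let $c_{\rm ell}$ and $c_{\rm int}$ be their infima over safe vectors and over proper allowable arrays respectively.

**Lemma 3.** *For $0<\delta\le1/10$,*
$$\mathrm{OPT}(\delta)\ge c_{\rm ell}\ln(1/\delta),\qquad \tfrac12c_{\rm int}\ln(1/\delta)\le\mathrm{INT}(\delta)\le26\,c_{\rm int}\ln(1/\delta).$$
*If also $\delta\le2^{-|\mathcal E|}$, then $\mathrm{OPT}(\delta)\le32\,c_{\rm ell}\ln(1/\delta)$.*

*Proof.* The lower bounds use the standard change of measure (Kaufmann et al., 2016, Lemma 1). Take a test of finite cost, and let $N_e$ be the expected total precision it spends on $e$ under $W$. The relative entropy between its observations under $W$ and under $W+P$ is $\frac12\sum_eN_eP_e^2$. If it accepts under $W+P$ with probability at most $\delta$, the data processing inequality gives
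$$\sum_eN_eP_e^2\ge2(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\ln(1/\delta).$$
Thus $(N_e/\ln(1/\delta))_e$ is safe. For an interval test, take $P$ supported on $e$ and just beyond a finite bound $\lambda$. This gives $N_e\lambda^2\ge\ln(1/\delta)$, and both lower bounds follow.

Next let $\Lambda$ be proper and allowable. We check each finite upper bound $\lambda$, on an edge $e$, in rounds $j=1,\dots,2|\mathcal E|$. Round $j$ measures $e$ with precision $8\ln(2^j/\delta)/\lambda^2$. The bound passes as soon as a reading is below $w_e+\lambda/2$. Lower bounds are checked symmetrically, and we accept if all bounds pass.

A violated bound passes with probability at most $\sum_j\delta2^{-j}\le\delta$. Under $W$, round $j$ fails with probability at most $\delta2^{-j}$, so we reject with probability at most $2|\mathcal E|\,\delta2^{-2|\mathcal E|}\le\delta$. The expected precision spent on a bound is at most
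$$\sum_j2^{1-j}\cdot8\ln(2^j/\delta)/\lambda^2\le26\ln(1/\delta)/\lambda^2.$$

Finally, let $q$ be safe and $r^2=8\ln(1/\delta)$. Measure each edge with $q_e>0$ once, with precision $t_e=4r^2q_e$, obtaining $\hat w_e$. Accept if $\sum_et_e(\hat w_e-w_e)^2<r^2$. In this norm, every non-allowable perturbation has length at least $2r$. An error of either kind therefore requires noise of length at least $r$. By the $\chi^2$ tail bound, this has probability at most $2^{|\mathcal E|/2}e^{-r^2/4}\le\delta$. ∎

### 3.2. Constructing Intervals from an Ellipsoid

**Lemma 4.** *We have $c_{\rm int}\le(8+2\alpha(m))\,c_{\rm ell}$.*

*Proof.* Let $q$ be safe. Increasing it slightly, we may assume that all $q_e>0$. Put $v_e=\kappa_eq_e$ and $V=c(q)$. Every bound not specified below is infinite.

For $e\in\Pi$, let $u_e=w_e+1/(2\sqrt{q_e})$. These bounds cost at most $4V$ in total. Define $\theta$ by
$$\sum_{e\in\Pi}q_e(w_e-\theta)_+^2=\tfrac14.$$
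Among the edges of $\Pi$ with $w_e>\theta$, let $e_0$ minimise $\kappa_e/(w_e-\theta)^2$. The minimum is at most $4V$, since
$$V\ge\sum_{e\in\Pi,\ w_e>\theta}\frac{\kappa_e}{(w_e-\theta)^2}\cdot q_e(w_e-\theta)^2.$$
Set $l_{e_0}=\theta$.

Let $e_1,\dots,e_k$ be the edges of $\Pi$ with $u_e>\theta$, in non-increasing order of $u_e$. Define
$$x_j(f)=2q_f(w_f-u_{e_j})_+^2\qquad(f\notin\Pi).$$
Auxiliary arcs have length and volume zero.

Let $C$ be a cycle through $e_j$, and take $\theta<\tau<u_{e_j}$. Raise $e_j$ to $u_{e_j}$, and replace every other weight $w_h$ in $\Pi\cup C^+$ by $\min\{w_h,\tau\}$. Exchanging along $C$ now improves $\Pi$. Since $q$ is safe,
$$1\le\tfrac14+\tfrac14+\sum_{f\in C^+}q_f(w_f-\tau)_+^2.$$
Letting $\tau\uparrow u_{e_j}$ shows that $C$ has $x_j$-length at least $1$.

Apply Lemma 2, and set $l_f=u_{e_j}$ for $f\in S_j$. Since $x_j(f)>0$, this bound is positive, and it costs $2v_f/x_j(f)$. These bounds therefore cost at most $2\alpha(m)V$ in total. Every cycle through $e_j$ meets some $S_{j'}$ with $j'\le j$, and so has an arc with $l_f\ge u_{e_j}$. By Lemma 1, the array is allowable. ∎

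*Proof of Theorem 1.* Combine Lemmas 3 and 4. ∎

The choice of array matters, as the following example shows.

**Example 1.** Let $b\ge10$ and let all $\kappa_e=1$. Take an exchange digraph with arcs $e\to a_0$, $a_0\to a_i$, $a_i\to a'_j$ and $a'_j\to e$, for $1\le i,j\le b$. The assigned edge $e$ has weight $0$, the arc $e\to a_0$ has weight $2$, and the $b^2$ arcs $a_i\to a'_j$ have weight $3$. All other weights are $-b$.

Set $l_e=-b/2$, and give the other assigned edges the upper end $-b/2$. Taking $u_e=l_{e\to a_0}=1$ gives an allowable array of cost $O(1)$.

Alternatively, we can take $u_e=3/2$ and give all arcs of weight $3$ the lower end $3/2$. Then every bound is at least $3/2$, so the same is true of the lexicographically largest array. By Lemma 1, that array must bound all $b^2$ arcs of weight $3$ by at most $3/2$. Its cost is therefore $\Omega(m^2)$.

## 4. Limits of Interval Tests

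Theorem 1 cannot be improved by more than a factor $\log\log\log m$.

**Theorem 2.** *There is a constant $c_0>0$ such that, for every sufficiently large $m$, some instance with at most $m$ agents and tasks, and some measurement costs, satisfy $0<\mathrm{OPT}(\delta)<\infty$ and*
$$\mathrm{INT}(\delta)\ge c_0\,\frac{\log m\,\log\log m}{\log\log\log m}\,\mathrm{OPT}(\delta)\qquad\text{for all }0<\delta\le2^{-|\mathcal E|}.$$

The instance is built from the following nested digraphs.

**Lemma 5.** *Let $K$ be a sufficiently large integer, $T=K^{2K}$, and $L\ge T^3$ an integer. There are a set $Z$ with $\log|Z|=\Theta(TL)$, a number $\gamma\le|Z|$, digraphs $D_1\supseteq\dots\supseteq D_T$ on $Z$, and arc sets $R_t\subseteq D_t$ with the following properties. Call a closed walk marked if, for some $t$, it lies in $D_t$ and uses an arc of $R_t$.*

*(i) Every marked walk has more than $\gamma$ arcs.*

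*(ii) Every $X\subseteq Z$ that meets all marked walks has $|X|=\Omega(KTL\,|Z|/\gamma)$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.* We specify the exchange digraph. Replace each $\omega\in Z$ by a *costly* arc $\omega^-\to\omega^+$. For each arc $(\omega,\omega')$ of $D_1$, add $\omega^+\to\omega'^-$, whose *time* is the last $t$ with $(\omega,\omega')\in D_t$. For each $t$ and each arc $(\omega,\omega')$ of $R_t$, add a path from $\omega^+$ to $\omega'^-$ through a new *terminal* vertex. The terminal and its two arcs have time $t$.

Put $\tau_t=(4|\mathcal E|)^{-t}$, and choose the data as follows.

| Edge | $w_e$ | $q_e$ | $\kappa_e$ |
|---|---|---|---|
| costly arc | $2$ | $1/\gamma$ | $1$ |
| other arc, of time $t$ | $2\tau_{t+1}$ | $\tau_{T+1}^{-2}$ | $1/(\lvert\mathcal E\rvert q_e)$ |
| terminal of time $t$ | $0$ | $\tau_t^{-2}$ | $1/(\lvert\mathcal E\rvert q_e)$ |
| other assigned edge | $0$ | $\tau_{T+1}^{-2}$ | $1/(\lvert\mathcal E\rvert q_e)$ |

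We claim that $q$ is safe. Suppose that $\sum_e q_eP_e^2<1$ and that $\Pi$ is not optimal for $W+P$. Then some cycle passes through a largest assigned edge $e$, and all its arcs are lighter than $e$.

After the perturbation, a non-costly arc of time $t'$ has weight above $\tau_{t'+1}$. The cycle contains such an arc, so $e$ has weight above $\tau_{T+1}$. Hence $e$ is a terminal, of some time $t$, and its weight is below $\tau_t$. All non-costly arcs of the cycle therefore have time at least $t$, and the cycle gives a marked walk. By (i), more than $\gamma$ costly arcs have been lowered by more than $1$, a contradiction. Thus
$$c_{\rm ell}\le|Z|/\gamma+1\le2|Z|/\gamma.$$

Now let $\Lambda$ be proper and allowable, with $c(\Lambda)\le|Z|$. Then $\theta<0$. A terminal $e$ of time $t$ has $\kappa_e/u_e^2\le|\mathcal E|$, so $u_e\ge4\tau_{t+1}$. This exceeds the weight of every non-costly arc of time at least $t$. By Lemma 1, the costly arcs with $l_f>0$ meet all marked walks. Each of them contributes at least $1/4$ to $c(\Lambda)$.

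By (ii), $c(\Lambda)=\Omega(KTL|Z|/\gamma)$. The same bound holds if $c(\Lambda)>|Z|$, by applying (ii) to $X=Z$. Lemma 3 now gives $\mathrm{INT}(\delta)/\mathrm{OPT}(\delta)=\Omega(KTL)$. The value $\mathrm{OPT}(\delta)$ is positive because some perturbation is not allowable, so that $c_{\rm ell}>0$.

The instance has at most $2|Z|+T|Z|^2$ tasks. Given $m$, take $K$ maximal with $T^4\le\varepsilon_0\log m$, and $L=\lfloor\varepsilon_0\log m/T\rfloor$, for a small constant $\varepsilon_0$. Then $TL=\Theta(\log m)$ and $K=\Theta(\log\log m/\log\log\log m)$. ∎

Definition 2 and Lemma 3 apply unchanged to other properties of the weights. For two neighbouring properties, intervals are far less effective.

**Proposition 1.** *Suppose that the property to be certified is optimality for the linear assignment problem, or that a given edge is a bottleneck edge. In both cases there are instances with $\mathrm{INT}(\delta)/\mathrm{OPT}(\delta)=\Omega(m)$ for all sufficiently small $\delta$.*

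*Proof.* The first example is that of Chen et al. (2017). Take a cycle of $2m$ edges whose two assignments differ in total weight by $1$, and let all $\kappa_e=1$. In an allowable array, the $2m$ bounds in the unfavourable directions sum to at most $1$. By convexity, $c_{\rm int}\ge(2m)^3$. By Cauchy–Schwarz, $q\equiv2m$ is safe, so $c_{\rm ell}\le(2m)^2$.

For the second example, take $4b$ agents and $4b$ tasks. Join all pairs by edges of weight $0$, except those between the last $b$ agents and the last $b$ tasks. Add a separate edge $e^*$ of weight $1$. Call the $9b^2$ edges between the first $3b$ agents and the first $3b$ tasks the *core*. Put $\kappa_e=1$ and $q_e=2/b^2$ on the core, and $\kappa_e=b^{-2}$ and $q_e=4$ elsewhere.

Within the ellipsoid of $q$, the edge $e^*$ stays above $1/2$ and the other non-core edges stay below $1/2$. Fewer than $2b^2$ core edges reach $1/2$. By König's theorem, the remaining core edges contain a matching of size $2b$, which extends to an assignment. So $q$ is safe, and $c_{\rm ell}=O(1)$.

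In an edge allowable array, some assignment has $u_e\le1$ on all its edges other than $e^*$. Every assignment has $2b$ core edges, so $c_{\rm int}\ge2b$. ∎

## 5. Largest Arrays of Intervals

We turn to Problem 2, with rational data and possibly infinite interval ends.

**Theorem 3.** *A polynomial-time algorithm either finds an allowable array whose cost is $O(\log m\log\log m)$ times the minimum in Problem 2, or correctly reports that no allowable array can be chosen from the lists.*

*Proof.* Try every $e_0\in\Pi$ and every interval in its list. Fix this interval, and call its lower end $\theta$. Introduce a probability distribution $y_e$ on the list of each edge, and minimise the expected total cost subject to
$$\sum_{f\in C^+}y_f(l\ge\tau)\ \ge\ y_e(u\ge\tau).\tag{2}$$
Here $e$ ranges over $\Pi$, $\tau>\theta$ over the upper ends in the list of $e$, and $C$ over the cycles through $e$. By Lemma 1, an optimal array is feasible for this linear program when $e_0$ is its assigned edge with the largest lower end.

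We round any feasible solution. Let $v_e$ be the expected cost of edge $e$. For $e\in\Pi$, let $\tau_e$ be the largest upper end with $y_e(u\ge\tau_e)\ge1/2$. Then $y_e(u\le\tau_e)>1/2$, so some candidate with $u\le\tau_e$ costs at most $2v_e$. Choose it.

Let $e_1,\dots,e_k$ be the assigned edges with $\tau_e>\theta$, in non-increasing order of $\tau_e$. By (2), the lengths $x_j(f)=2y_f(l\ge\tau_{e_j})$ satisfy the hypothesis of Lemma 2. For $f\in S_j$, choose the cheapest candidate with $l\ge\tau_{e_j}$, which costs at most $2v_f/x_j(f)$. Every other unassigned edge takes its cheapest candidate, which costs at most $v_f$.

The largest lower end on $\Pi$ is at least $\theta$, so Lemma 1 shows that the array is allowable. Its cost is at most $(2+2\alpha(m))\sum_ev_e$. Return the cheapest array over all trials. The running time is discussed in Section 6. ∎

For the probability objective, the theorem has a direct reading. If the best array contains the random weights with probability $1-\eta$, then the computed array does so with probability at least $1-O(\eta\log m\log\log m)$.

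**Proposition 2.** *If the array in Problem 2 is instead required to be edge allowable for $e^*$, an optimum can be found in polynomial time.*

*Proof.* Try every interval $[l^*,u^*]$ for $e^*$. As in Michael et al. (2022, Theorem 1), an array is edge allowable exactly when:

(a) some assignment containing $e^*$ has $u_e\le l^*$ on all its other edges; and

(b) every assignment avoiding $e^*$ has an edge with $l_f\ge u^*$.

Sufficiency is immediate. Necessity follows by moving $e^*$ towards one end of its interval and all other edges towards the opposite ends.

Condition (a) constrains only edges with $w_e<l^*$, and (b) only edges with $w_f>u^*$. The two can therefore be optimised separately. Price each constraint by the extra cost it causes over the cheapest candidate for that edge, or by $\infty$ if no candidate meets it.

Condition (a) is then a minimum-cost assignment problem. Fix a solution of it. Condition (b) says that the constrained edges meet every cycle through $e^*$ in the exchange digraph of this solution. This is a minimum cut problem. ∎

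## 6. Computational Complexity

In Lemma 2, each terminal needs two shortest-path computations. As $r$ varies, only $O(|\mathcal E|)$ different splits arise. We choose the split with the least cost per unit decrease of potential. Evaluating this ratio to constant relative accuracy loses only a constant factor.

The constraints (2) can be separated by shortest-path computations, so the ellipsoid method solves the linear program in polynomial time. The number of trials is at most the total length of the lists. This completes the proof of Theorem 3.

An approximation factor cannot be avoided unless $\mathrm P=\mathrm{NP}$. Regard an arbitrary simple digraph as an exchange digraph. Give each assigned edge the weight $0$ and the single candidate $[-1,1]$, at cost $0$. Give each arc the weight $2$ and the candidates $[1,3]$, at cost $1$, and $[-1,3]$, at cost $0$. By Lemma 1, an array is allowable exactly when its narrowed arcs meet every cycle.

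Problem 2 thus contains minimum feedback arc set, with the same objective value, already for the logarithmic volume objective. It is therefore NP-hard (Karp, 1972), and has no constant-factor approximation under the Unique Games Conjecture (Guruswami et al., 2011). A recent preprint proves constant-factor NP-hardness unconditionally for the vertex version of the feedback problem (OpenAI, 2026).

## 7. Conclusion

With independent Gaussian measurements, certifying a bottleneck assignment one weight at a time is nearly as cheap as certifying it in any other way. The worst-case loss lies between $\Omega(\log m\log\log m/\log\log\log m)$ and $O(\log m\log\log m)$. We have not closed this gap.

The two sensitivity frameworks of Michael et al. (2022) behave in opposite ways. For the assignment, the best intervals are hard to compute but lose little. For the bottleneck edge, they are easy to compute but can lose a linear factor. Our analysis takes the assignment and the nominal weights as given, and does not account for the cost of finding them.

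## Appendix A. Proof of Lemma 5

The notation of this appendix is local, apart from the symbols in Lemma 5. Put
$$N=K^2,\quad A=T^3,\quad B=T^4,\quad Q=T^2B^{T+1},\quad\gamma=LAK/400.$$

Informally, a node records $T$ positions in an expander and $T$ battery levels. Moving drains the batteries, and each arc recharges them by at most one unit. This forces marked walks to be long. We will show that deleting few nodes cannot prevent most of the positions from moving.

### A.1. Construction

Arrange $1,\dots,T=N^K$ as the leaves of a complete $N$-ary tree. A *period* is the set of leaves below a tree vertex. For a period $J$ with parent $\hat J$, put $a_J=A/|\hat J|$.

For $i\in[T]$, let $\mathrm{past}(i)$ list the earlier siblings $J_1<\dots<J_{r(i)}$ of the periods containing $i$. They partition $[i-1]$. The number $r(i)\le NK$ is the digit sum of $i-1$ in base $N$. For $s\in J_k$, write $k(s,i)=k$ and $a(s,i)=a_{J_k}$. Then
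$$\sum_{s<i}a(s,i)=\frac{A\,r(i)}N,\qquad\sum_{i>s}a(s,i)\le AK.\tag{3}$$

Let $\Gamma$ be cyclic of prime order between $2^L$ and $2^{L+1}$. Choose $8(L+1)$ generators independently and uniformly, as in Alon and Roichman (1994). With high probability they have the following two properties, and we fix such a choice. Below, $g$ denotes a uniformly chosen generator and $x$ a uniform element of $\Gamma$.

- **(G1)** Every $Y\subseteq\Gamma$ of density $\mu\le1/2$ has $\mathbb E|1_Y(x)-1_Y(x+g)|\ge\mu/2$.
- **(G2)** No integer in $[1,2^{L/2}]$ equals, in $\Gamma$, a sum of at most $L/100$ generators and their negatives.

For (G1), Hoeffding's inequality shows that a non-trivial character has average real part above $1/2$ on the generators with probability at most $e^{-(L+1)}$. A union bound and Parseval's identity then give the claim. For (G2), there are at most $2^{L/4}$ coefficient vectors, and each non-zero one gives a uniform element of $\Gamma$. Let $\mathrm{dist}$ be the word metric of the generators.

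A *link* consists of a word of $T$ generator indices and a length $\ell\in[T]$. Its value is the sum of the first $\ell$ generators of the word. A *configuration* $z$ specifies, for each $i$, an element $x_i\in\Gamma$ and $r(i)$ links, with values $\xi_{i,k}$. Define *positions* and pseudometrics by
$$y_{i,k}=x_i+\sum_{k'\ge k}\xi_{i,k'},\qquad d_s(z,z')=\sum_{i>s}a(s,i)\,\mathrm{dist}\bigl(y_{i,k(s,i)},y'_{i,k(s,i)}\bigr).$$

Let $Z$ consist of the pairs $(z,H)$ with $H\in[B]^T$. Since $L\ge T^3$, we have $\log|Z|=\Theta(TL)$ and $\gamma\le|Z|$. There are two kinds of arcs.

- A *regular arc* $(z,H)\to(z',H')$ exists at time $t$ if $H'_s+d_s(z,z')\le H_s+1$ for all $s\le t$.
- The set $R_t$ contains the *return arcs* $(z+j,H)\to(z,H)$. Here $j\in\{0,\dots,Q\}^T$ is added to $(x_i)_i$, and must satisfy $\sum_{i>t,\ j_i\ne0}a(t,i)\ge AK/4$.

The digraph $D_t$ consists of the regular arcs of time $t$ together with $R_t,\dots,R_T$.

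To prove (i), suppose a closed walk in $D_t$ has at most $\gamma$ arcs, including a return arc of $R_t$ with vector $j$. If $j_i\ne0$, the return arcs of the walk shift each $y_{i,k}$ by a total amount in $[1,\gamma Q]\subseteq[1,2^{L/2}]$. By (G2), the regular arcs move it a total distance greater than $L/100$. Return arcs preserve $H_t$. Summing the inequality for $s=t$ over the regular arcs shows that there are more than $(L/100)(AK/4)=\gamma$ of them, a contradiction.

For (ii), enlarge $X$ by all nodes with some $H_s=B$. This adds density at most $T/B=o(T/A)$. Let $\rho$ be the new density, and $\rho(z)$ the density for fixed $z$. Since $\gamma T/A=KTL/400$, it suffices to find a marked walk avoiding $X$ when $\rho\le\varepsilon T/A$, for a small absolute constant $\varepsilon$.

### A.2. Cells

Write $(z',H')\preceq_t(z,H)$ if $H'_s+d_s(z,z')\le H_s$ for all $s\le t$. This is a preorder. A *$t$-component* is a strong component of the regular arcs of time $t$ on $Z\setminus X$. Its *$t$-cell* is the set of nodes that lie between two of its members under $\preceq_t$. The only $0$-cell is $Z$. Cells have the following properties.

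- **(C1)** If nodes of two $t$-cells are joined by regular arcs of time $t$ in both directions, the cells coincide. Indeed, the triangle inequality gives arcs in both directions between the components. So $t$-cells are disjoint, and nodes with the same $z$ and $\|H-H'\|_\infty\le1$ never lie in different $t$-cells.
- **(C2)** Each $t$-cell is convex under $\preceq_t$ and is contained in a $(t-1)$-cell. Every node outside $X$ lies in a $T$-cell.
- **(C3)** Membership of a $t$-cell depends only on $H_1,\dots,H_t$ and on the positions $y_{i,k(s,i)}$ with $s\le t$. Members have $H_s<B$ for $s\le t$.

Fix $z$ and a period $J$, and let $\mathbf 1_J$ be its indicator vector. A *$J$-line* is the set of points of $[B]^T$ of the form $H+b\mathbf 1_J$ with $b\in\mathbb Z$. A *$J$-segment* is a non-empty intersection of such a line with a $(\max J)$-cell. Points in no such cell count as *trivial* segments of length one.

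For non-root $J$, let $h_J(z,H)=\min\{1,a_J^2/w^2\}$, where $w$ is the length of the segment through $H$. Let $\chi_J(z)$ be the probability, for uniform $H$, that $H$ and $H+2a_J\mathbf 1_J$ share a $(\max J)$-cell but do not share a $(\max\hat J)$-cell.

### A.3. Two Counting Estimates

**Lemma 6.** *For every $z$,*
$$\sum_i\mathbb E_H\min\Bigl\{1,\sum_{J\in\mathrm{past}(i)}h_J\Bigr\}\le8A\rho(z),\qquad\sum_i\sum_{J\in\mathrm{past}(i)}\chi_J(z)\le3A\rho(z).$$

*Proof of the first estimate.* Let $H_{<J}$ denote the coordinates before $J$. Let $E_J(\eta)$ be the event that $H$ and $H+\eta\mathbf 1_J$ share no $(\max J)$-cell, and put
$$G_J(\eta)=\Pr(E_J(\eta)\mid H_{<J})/\eta.$$
A segment of length $w$ has $\min\{w,\eta\}$ points in $E_J(\eta)$, so $G_J$ is non-increasing.

Let $n_J$ be the number of non-trivial $J$-segments per point, given $H_{<J}$. By (C1) and (C3), the point just above such a segment lies in a $(\min J-1)$-cell but in no $(\max J)$-cell. For distinct periods on one level of the tree, these sets of points are disjoint subsets of $X$. Hence $\sum_J\mathbb En_J\le\rho(z)$ on each level.

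Put $\eta_J=A/(K|J|)$. If $J$ is a child of $I$ and $a=a_J$, then $\eta_I=a/K$ and $\eta_J=aK$. A segment of length $w$ contributes $\min\{w,a^2/w\}$ to the sum of $h_J$. For $w\le aK/2$, this is at most
$$2a\bigl(\min\{1,w/\eta_I\}-\min\{1,w/\eta_J\}\bigr),$$
as one checks separately for $w\le\eta_I$ and $w>\eta_I$. For $w>aK/2$, it is at most $2a/K$. Therefore
$$\mathbb E\bigl[\,|I|h_J\mid H_{<J}\bigr]\le2A\bigl(G_J(\eta_I)-G_J(\eta_J)\bigr)+2An_J/K.\tag{4}$$

Define $M_I=\sum_{i\in I}\min\{1,\sum_{J\in\mathrm{past}(i),\,J\subset I}h_J\}$. We prove by induction on the height $b$ of $I$ that
$$\mathbb E[M_I\mid H_{<I}]\le\Bigl(2+\frac bK\Bigr)A\,G_I(\eta_I)+\frac{2A}K\,\mathbb E\Bigl[\sum_{J\subsetneq I}n_J\Bigm|H_{<I}\Bigr].\tag{5}$$
For a leaf, $M_I=0$. For a child $J$ of $I$, put $Y_J=M_J+|I|h_J$ and $\beta=2+(b-1)/K$. By (4), induction and the monotonicity of $G_J$,
$$\mathbb E[Y_J\mid H_{<J}]\le\beta A\,G_J(\eta_I)+\frac{2A}K\,\mathbb E\Bigl[\sum_{J'\subseteq J}n_{J'}\Bigm|H_{<J}\Bigr].$$

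Let $F_J$ be the event that no earlier sibling $J'$ has $E_{J'}(\eta_I)$. It is determined by $H_{<J}$. Let $E$ be the union of the events $E_J(\eta_I)$ over all children. Since $M_I\le\min\{|I|,\sum_JY_J\}$,
$$M_I\le\sum_JY_J1_{F_J}+|I|\,1_E.$$
The events $F_J\cap E_J(\eta_I)$ partition $E$. Taking expectations therefore bounds $\mathbb E[M_I\mid H_{<I}]$ by $(\beta A/\eta_I+|I|)\Pr(E\mid H_{<I})$, plus the last term of (5). By (C2), $E\subseteq E_I(\eta_I)$. Since $|I|=A/(K\eta_I)$, (5) follows.

At the root, $G_I(\eta_I)\le G_I(1)\le2\rho(z)$. So (5) is at most $6A\rho(z)+2A\rho(z)$.

*Proof of the second estimate.* Call $(H,s)$ an *exit* if $H$ lies in a $T$-cell but $H+\mathbf 1_{\{s\}}$ does not lie in that cell. By (C1)–(C3), the point $H+\mathbf 1_{[s,T]}$ is then in $X$.

This map is injective. If exits $(H,s)$ and $(H',s')$ with $s<s'$ had the same image, then $H'=H+\mathbf 1_{[s,s'-1]}$ would lie in the cell of $H$ by (C1). By convexity, so would $H+\mathbf 1_{\{s\}}$. Hence there are at most $\rho(z)B^T$ exits.

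Suppose $H$ is counted by $\chi_J$. Go from $H$ to $H+2a_J\mathbf 1_J$ by raising one coordinate at a time by $2a_J$. The probability that one of the $|J|+1$ corners of this path is in $X$ is at most $(|J|+1)\rho(z)$.

Otherwise some leg, in a direction $s\in J$, joins different $(\max\hat J)$-cells inside one $(\max J)$-cell. This leg contains an exit whose $T$-cell first separates from the next $T$-cell on the line at a time in $(\max J,\max\hat J]$. These time ranges are disjoint for different $J\ni s$, so each exit serves at most one period. It serves at most $2a_J$ points $H$.

Each $J$ belongs to $\mathrm{past}(i)$ for at most $A/a_J$ indices $i$. The total is therefore at most $2A\rho(z)+2KT^2\rho(z)\le3A\rho(z)$. ∎

### A.4. Moving One Index

Fix $i$, with $\mathrm{past}(i)=(J_1,\dots,J_r)$. For an $(i-1)$-cell $C$, put $p_z(C)=\Pr_H((z,H)\in C)$. Write $z+g$ for the configuration with $g$ added to $x_i$. For uniform $z$, let
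$$\varepsilon_i=\mathbb E_z\Bigl[\mathbb E_H\min\Bigl\{1,\sum_kh_{J_k}\Bigr\}+\sum_k\chi_{J_k}\Bigr].$$
By Lemma 6, the average of $\varepsilon_i$ over $i$ is at most $11\varepsilon$.

**Lemma 7.** *We have $\mathbb E_{z,g}\sum_C|p_z(C)-p_{z+g}(C)|=O(\sqrt{\varepsilon_i}+NK/T)$.*

*Proof.* We may assume $r\ge1$. We discard the event that some link of index $i$ has length $T$, which has probability at most $NK/T$.

Put $z_0=z$. Obtain $z_k$ from $z$ by increasing the length of link $k$ by one and overwriting its newly included letter with $g$. This adds $g$ to $y_{i,1},\dots,y_{i,k}$ and changes no other position. Thus $z_r$ has the same positions as $z+g$. On the retained event, the law of each $z_k$ is dominated by the uniform law.

Fix $z$, $g$ and a union $\mathcal C$ of $(i-1)$-cells. Let $\varphi_k(H)$ be the indicator of $(z_k,H)\in\mathcal C$. Let $\mathcal F_k$ be generated by the coordinates of $H$ up to $\max J_k$, with $\mathcal F_0$ trivial. Put
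$$U_k=\mathbb E[\varphi_k\mid\mathcal F_k],\qquad V_k=\mathbb E[\varphi_k\mid\mathcal F_{k-1}].$$

Let $\mathcal A_k\in\mathcal F_{k-1}$ be the event $\sum_{k'<k}h_{J_{k'}}(z_r,H)<1$. By (C3), replacing $z_r$ by $z_{k-1}$ or $z_k$ does not change this event. Define
$$b_k=\sum_{z'\in\{z_{k-1},z_k\}}\Bigl(\mathbb E\bigl[1_{\mathcal A_k}h_{J_k}(z',H)\bigr]+\chi_{J_k}(z')\Bigr).$$
We claim that
$$\mathbb E\bigl[1_{\mathcal A_k}|V_k-U_{k-1}|\bigr]\le2\sqrt{b_k}\,\bigl\|1_{\mathcal A_k}(U_k-V_k)\bigr\|_2+64b_k.\tag{6}$$

Write $J=J_k$ and $a=a_J$. At every time,
$$(z_k,H-a\mathbf 1_J)\preceq(z_{k-1},H)\preceq(z_k,H+a\mathbf 1_J),$$
and the same holds with the two configurations exchanged. So the numbers of points in which a cell meets a $J$-line under $z_k$ and under $z_{k-1}$ differ by at most $2a$.

Condition on $H_{<J}$, so that $V_k$ is constant. The difference $V_k-U_{k-1}$ is the average of $(\varphi_k-V_k)-(\varphi_{k-1}-V_k)$. We sum this quantity line by line and cell by cell. Suppose a $(\max J)$-cell meets a line in $w$ points under $z_k$ and in $w'$ points under $z_{k-1}$. Let $v$ and $v'$ of these points lie in $\mathcal C$. The cell contributes $v-v'-V_k(w-w')$.

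If $w<6a$, the contribution has size at most $w+w'$. Both lengths are below $8a$, so this is at most $64$ times the sum of $h_J$ over the two segments. Points of trivial segments contribute at most $1=h_J$ each.

Now let $w\ge6a$. Let $\beta$ count the pairs of points of the segment under $z_k$ that are $2a$ steps apart and share no $(i-1)$-cell. Define $\beta'$ likewise under $z_{k-1}$. Since $i-1\le\max\hat J$, these pairs are counted by $\chi_J$. We show that
$$\bigl|v-v'-(w-w')v/w\bigr|\le7(\beta+\beta').\tag{7}$$

Let $w_j$ and $w'_j$ be the lengths of the $(i-1)$-cells within the two segments. Then $\sum_j(w_j-2a)_+=w-2a-\beta$, and so $\sum_j\min\{w_j,2a\}\le2a+\beta$. The same relations hold with primes. Also
$$|w_j-w'_j|\le\min\{w_j,2a\}+\min\{w'_j,2a\}.$$
Thus the left side of (7) is at most $6a+\beta+\beta'$. This proves (7) when $\beta+\beta'\ge a$.

If $\beta+\beta'<a$, exactly one $w_j$ exceeds $2a$, and it equals $w-\beta>5a$. The same cell then has $w'_j>3a$, and so $w'_j=w'-\beta'$. If this cell is outside $\mathcal C$, then $v\le\beta$ and $v'\le\beta'$, and (7) follows. Otherwise apply the same argument to $w-v$ and $w'-v'$.

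Up to the error (7), the contribution is therefore $(w-w')/w$ times the sum of $\varphi_k-V_k$ over the segment. The lengths $w$ and $w'$ do not depend on the coordinates after $J$, and averaging over those coordinates replaces $\varphi_k$ by $U_k$. Since $|w-w'|/w\le2\sqrt{h_J}$, Cauchy–Schwarz gives (6).

Let $\Delta$ be the sum over $k$ of the left sides of (6), and let $b=\sum_kb_k$. The events $\mathcal A_k$ decrease with $k$ and $U_k\in[0,1]$, so
$$1\ge\sum_k\mathbb E\bigl[1_{\mathcal A_k}(U_k^2-U_{k-1}^2)\bigr]\ge\sum_k\bigl\|1_{\mathcal A_k}(U_k-V_k)\bigr\|_2^2-2\Delta.$$
With (6), this gives $\Delta\le2\sqrt{b(1+2\Delta)}+64b$, and hence $\Delta\le4\sqrt b+136b$. Stopping the sequence $U_k$ when $\mathcal A_k$ first fails, we obtain
$$|\mathbb E\varphi_r-\mathbb E\varphi_0|\le\min\{1,\Delta+\Pr(\mathcal A_r^c)\}\le140\sqrt b+\Pr(\mathcal A_r^c).$$

The right side does not depend on $\mathcal C$, so twice it bounds $\sum_C|p_z(C)-p_{z+g}(C)|$. For any one configuration, $\sum_k1_{\mathcal A_k}h_{J_k}\le2\min\{1,\sum_kh_{J_k}\}$. Since the laws of the $z_k$ are dominated by the uniform law, the averages of $b$ and of $\Pr(\mathcal A_r^c)$ over the retained event are at most $4\varepsilon_i$ and $\min\{1,\varepsilon_i\}$. Jensen's inequality completes the proof. ∎

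### A.5. Finding a Marked Walk

Call $\omega\notin X$ *$i$-mobile* if at least $|\Gamma|/B^{T+1}$ nodes of its $(i-1)$-component differ from $\omega$ at most in $x_i$.

Fix all of $z$ except $x_i$, and regard $p_z(C)$ as a function of $x_i$. If its support has density at most $1/2$, then (G1), applied to its level sets, gives
$$\mathbb E\,p_z(C)\le2\,\mathbb E|p_z(C)-p_{z+g}(C)|.$$
Each other cell occupies more than a fraction $B^{-T}/2$ of $\Gamma\times[B]^T$, so there are fewer than $2B^T$ of them. Their nodes outside $X$ that are not $i$-mobile occupy a fraction at most $2B^T/B^{T+1}=2/B$.

By Lemma 7, the probability that a uniform node is not $i$-mobile, averaged over $i$, is $O(\sqrt\varepsilon)+o(1)$ as $K\to\infty$. This is at most $1/10$ for small $\varepsilon$ and large $K$. The average of $r(i)$ is $K(N-1)/2$. By (3), some $t$ therefore satisfies
$$\sum_{i>t}a(t,i)\Pr(\omega\text{ is }i\text{-mobile})\ge AK/3.\tag{8}$$

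Define a permutation $\sigma_i$ of $Z$ as follows. At an $i$-mobile node, add to $x_i$ the least positive integer that leads back into the same $(i-1)$-component. Fix all other nodes. Along each non-trivial orbit the jumps sum to $|\Gamma|$. So the fraction of nodes with a jump larger than $Q$ is at most $B^{T+1}/Q=T^{-2}$.

Apply $\sigma_{t+1},\dots,\sigma_T$ in turn to a uniform node $\omega$, obtaining $\omega'$. Every intermediate node is uniform. By (8) and (3), the sum of $a(t,i)$ over the indices that jump has mean at least $AK/3$ and never exceeds $AK$. It is therefore at least $AK/4$ with probability at least $1/12$. Some jump exceeds $Q$ with probability at most $1/T$.

Hence for some $\omega$, the arc $\omega'\to\omega$ belongs to $R_t$. Each $\sigma_i$ with $i>t$ preserves $t$-components and fixes $X$ pointwise. So $\omega$ and $\omega'$ lie in one $t$-component. A path from $\omega$ to $\omega'$ in this component, followed by the return arc, is a marked walk avoiding $X$. This proves (ii). ∎
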